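# Exact Support Recovery of Block Sparse Gaussian Signals Below the Wu–Verdú Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*—A signal with $K$ Gaussian non-zero entries cannot be reconstructed from fewer than $K$ linear measurements. We show that its support can be, and we determine how many measurements can be saved. We consider Gaussian sensing matrices, Gaussian non-zero blocks of a fixed length $d\ge3$, and a fixed fraction $p$ of non-zero blocks. With $K-t\,d^{2/d}K^{1-2/d}/\log K$ noiseless measurements, no decoder finds the support with probability above $\exp(-t^{d/2}/\Gamma(1+d/2))+o(1)$, even with imperfect a priori information. An iterative reweighted algorithm attains this probability in polynomial time whenever $(p,d)$ satisfies a scalar condition. The condition holds for $d\ge16$ and $p\ge1/6$, for every $p$ if $d$ is large enough, and for every $d\ge3$ if $p$ is close to one. Under the same assumptions, the law extends to Gaussian noise and to any number of measurements up to the signal length. For $d\le2$, every decoder fails with $K$ measurements.**

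***Index Terms*—Block sparsity, compressed sensing, iterative recovery algorithms, lower bounds, support recovery.**

## I. Introduction

In compressed sensing, a sparse vector $\bar x\in\mathbb R^N$ is estimated from $M$ linear measurements. Suppose that $\bar x$ consists of $L$ blocks of length $d$, of which $P$ are non-zero, so that it has $K=dP$ non-zero entries. If these entries have a continuous distribution, the optimal measurement rate is $K/N$, as shown by Wu and Verdú [2]. Recovery by $\ell_0$ minimization takes $K+1$ generic measurements [3].

Zeinalkhani and Banihashemi [1] proposed iterative reweighted $\ell_2/\ell_1$ algorithms, and their simulations approach $M=K$ as the blocks become longer. One experiment reaches a success probability of $0.97$ at exactly $M=K=256$. This is notable because, at $M=K$, *every* set of $P$ blocks explains the measurements perfectly. The support is therefore being identified by something other than feasibility, and this mechanism need not stop at $M=K$. The amplitudes cannot be recovered below $K$. In spectrum sensing, which motivates [1], the support is the quantity of interest. We ask how far below $K$ it remains recoverable.

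We answer this question for Gaussian matrices and Gaussian non-zero blocks, with $d\ge3$ fixed and $P/L\to p\in(0,1)$. Call $(p,d)$ *admissible* if it satisfies the scalar condition of Definition 3 below. For admissible pairs, the least number of noiseless measurements that gives the exact support with probability $\pi\in(0,1)$ is

$$
K-(1+o(1))\Big(d\,\Gamma(1+\tfrac d2)\log\tfrac1\pi\Big)^{2/d}\,\frac{K^{1-2/d}}{\log K},\tag{1}
$$

and a polynomial-time algorithm achieves it. The lower bound in (1) needs no admissibility. It applies to all decoders, including those of [1], and is unaffected by a priori information of any fixed reliability below one. Formula (1) follows from a limit law for the optimal success probability that also covers noise. The admissible pairs include $p=1/4$ with $d=16,32,64$, which are simulated in [1].

The earlier guarantees for block sparse signals concern the ratio $M/N$. These include results for $\ell_2/\ell_1$ minimization [4] and for approximate message passing (AMP) with James–Stein shrinkage, which approaches the rate $p$ as $d\to\infty$ [5]. Spatially coupled matrices allow $K+o(N)$ measurements [6]. For jointly sparse signals in noise, the phase transition of Bayesian AMP was observed to disappear once there are enough signals [7]. Exact support recovery in noise is analyzed for $M>K$ in [8]–[10].

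The closest results below $K$ are the following. Reeves and Gastpar [11] give first-order lower bounds on approximate support recovery for $d=1$. Ramesh, Murthy and Tyagi [12], [13] treat many jointly sparse vectors, each measured fewer times than its sparsity. They find the required number of vectors up to constants. This number grows with the dimension, and their lower bound needs the ratio of measurements to sparsity to be bounded away from one. For square systems with binary signals, Papailiopoulos [14] attains the first-order exact recovery threshold by linear estimation and local descent. To our knowledge, neither the exponent $1-2/d$ nor a limit law has been obtained before.

Several of our tools are borrowed. The algorithm alternates estimation and support detection as in [1], [15], and its analysis follows that of hard thresholding pursuit [16]. The likelihood ratio for deleting a block is familiar from sparse Bayesian learning [17]. The effective noise level solves the Tse–Hanly equation [18], and the converse uses a standard change of measure [19]. The main new steps are an exact identity for reweighted scores in the underdetermined regime, and a schedule that discards measurements and then restores them gradually.

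Section II gives the model, and Section III states the results that we cite. Section IV presents the algorithm and proves the limit law. Section V examines the conditions on $(p,d)$, and Section VI concludes the paper.

## II. Basic Notations and Definitions

Throughout, $d$ and $p\in(0,1)$ are fixed, $L\to\infty$, $P/L\to p$, $N=dL$ and $K=dP$. The support $S$ is uniform among the $P$-subsets of $\{1,\dots,L\}$. The blocks $\bar x_i$, $i\in S$, are independent $\mathcal N(0,I_d)$ vectors, and the other blocks are zero. We observe

$$
y=A\bar x+\sqrt\lambda\,w,\qquad \lambda=\nu K,
$$

where $A\in\mathbb R^{M\times N}$ and $w\in\mathbb R^M$ have i.i.d. standard Gaussian entries, independent of each other and of $\bar x$. The signal-to-noise ratio (SNR) is $1/\nu$, and $\nu=0$ is allowed. Both $M$ and $\nu$ may depend on $L$. A decoder knows $A$, $y$, $\nu$, $P$ and the block boundaries. It *succeeds* if it outputs $S$.

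A set of block indices used as a subscript selects the corresponding entries or columns. Norms are Euclidean or operator norms. The constants $C,c>0$ depend only on $(p,d)$ and may change between occurrences. We write $O_P$ and $o_P$ for bounds in probability.

*Definition 1:* For $m\ge0$ measurements, let $\delta=1-m/K$. The *effective noise level* is

$$
u(m)=\tfrac12\Big(\delta-\nu+\sqrt{(\delta-\nu)^2+4\nu}\Big).
$$

We also put

$$
t_L=u(M)\,P^{2/d}\log L,\qquad \Pi(t)=\exp\Big(-\frac{t^{d/2}}{\Gamma(1+d/2)}\Big).
$$

In the noiseless case, $u(m)=\max\{\delta,0\}$. In general, $u(0)=1$ and $u(m)\to0$ as $m\to\infty$. Moreover,

$$
0\le u(m-1)-u(m)\le\frac1K,\qquad u=\delta+\nu\,\frac{1-u}{u}\quad\text{if }u=u(m)>0.\tag{2}
$$

*Definition 2:* *A priori information* with fixed parameters $q_0,q_1\in(0,1)$ is a set $\mathcal Q$ given to the decoder. It contains each $i\in S$ with probability $q_1$ and each $i\notin S$ with probability $q_0$, independently of everything else. The case $q_0=q_1$ amounts to no information.

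*Definition 3:* Let $X\sim(1-p)\delta_0+p\,\mathcal N(0,I_d)$, where $\delta_0$ is the point mass at zero, and let $Z\sim\mathcal N(0,I_d)$ be independent of $X$. Put

$$
\eta_\tau(z)=\mathbb E[X\mid X+\tau Z=z],\qquad \mathrm{mse}(\tau)=\tfrac1d\,\mathbb E\|X-\eta_\tau(X+\tau Z)\|^2 .
$$

The pair $(p,d)$ is *admissible* if $\mathrm{mse}(\tau)<p\tau^2$ for all $\tau\in(0,1]$.

## III. Background

We use three published results.

*Theorem 1:* [20, Lemma 1] If $g$ is a standard Gaussian vector and $B\succeq0$, then with probability at least $1-2e^{-r}$,

$$
|g^TBg-\operatorname{tr}B|\le2\sqrt{r\|B\|\operatorname{tr}B}+2r\|B\|.
$$

*Theorem 2:* [21, Theorem 1.1] For every $\epsilon>0$, the smallest singular value of a standard Gaussian $n\times m$ matrix with $n\ge m$ exceeds $\epsilon(\sqrt n-\sqrt{m-1})$, except with probability $(C\epsilon)^{n-m+1}+e^{-cn}$.

*Theorem 3:* [22, Theorem 1 and Section 7] Suppose that $m/N\to p$ and $\nu\to0$. Let $\tilde A,\tilde y$ be the first $m$ rows of $A,y$ divided by $\sqrt m$. Put $\tau_0=1$ and $\tau_{j+1}^2=\mathrm{mse}(\tau_j)/p$. Starting from $x^0=0$ and $z^0=\tilde y$, define

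$$
x^{j+1}=\eta_{\tau_j}(x^j+\tilde A^Tz^j),\qquad z^{j+1}=\tilde y-\tilde Ax^{j+1}+b_jz^j,
$$

where $\eta_{\tau_j}$ acts block by block and $b_j=\mathbb E[\operatorname{div}\eta_{\tau_j}(X+\tau_jZ)]/(pd)$. Then $\|x^{j+1}-\bar x\|^2/N\to\mathrm{mse}(\tau_j)$ in probability for each fixed $j$.

This is a special case of AMP state evolution. The general statement requires Lipschitz denoisers and the convergence of certain normalized inner products. Here $\eta_\tau(z)$ is $z/(1+\tau^2)$ times a logistic function of $\|z\|^2$, so it is Lipschitz. The inner products converge by the law of large numbers.

We also use two standard facts [23]. A uniform unit vector in $\mathbb R^n$ has inner product at most $C\sqrt{r/n}$ in absolute value with a fixed unit vector, except with probability $2e^{-r}$. The unit sphere of $\mathbb R^n$ has a $1/4$-net of size at most $9^n$, which determines the norms of vectors and of symmetric matrices within a factor of two.

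## IV. The Optimal Probability of Support Recovery

In this section, $d\ge3$.

### A. Iterative Reweighted Support Detection

Fix $m$ with $u=u(m)>0$. In Subsections A and B, $A$ and $y$ denote their first $m$ rows. For a set $T$ of $P$ blocks, let $\Omega_T$ be the diagonal matrix with weight $1$ on the blocks of $T$ and weight $u$ elsewhere. Define

$$
W_T=A_TA_T^T+\lambda I,\qquad s(T)=\Omega_TA^TW_T^{-1}y.\tag{3}
$$

If $\lambda=0$, then $u>0$ gives $m<K$, so $W_T$ is almost surely invertible. In that case, $s(T)_T$ is the minimum-norm solution of $A_Tz=y$. We call $s(T)$ the *score vector*.

**Algorithm 1: Iterative reweighted support detection**

Inputs: $A$, $y$, $\nu$, a parameter $h\in(0,1/4]$ and a set $T^{(0)}$ of $P$ blocks.

For $j=0,1,\dots,2\lceil\log_2L\rceil$:

- (a) Set $h_j=\max\{2^{-j}h,L^{-3/4}\}$, $m_j=\max\{m\le M:u(m)\ge h_j\}$ and $u_j=u(m_j)$.
- (b) Compute $s(T^{(j)})$ from the first $m_j$ measurements.
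- (c) Let $T^{(j+1)}$ consist of the $P$ blocks whose scores have the largest norms.

Output: the last set computed.

The algorithm solves $O(\log L)$ linear systems. For $M\le N$, it takes $O(N^3\log L)$ arithmetic operations. Using fewer measurements in the early iterations raises the effective noise, but it lets the iteration tolerate more errors in $T$.

Write $W=W_S$, $\Omega=\Omega_S$ and $\xi=s(S)$. Put

$$
n=\xi-\bar x,\qquad \Sigma=I_K-A_S^TW^{-1}A_S,\qquad H=\frac1u\Big(\Omega A^TW^{-1}A\,\Omega-(1-u)\Omega\Big).
$$

Then $0\preceq\Sigma\preceq I$, and

$$
H_{SS}=I-\Sigma/u,\qquad H_{SS^c}=A_S^TW^{-1}A_{S^c},\qquad H_{S^cS^c}=uA_{S^c}^TW^{-1}A_{S^c}-(1-u)I.\tag{4}
$$

Given $S$ and $A_S$, we have $y\sim\mathcal N(0,W)$ and $n_S\sim\mathcal N(0,\Sigma)$.

The weights in (3) are chosen so that an error in $T$ affects the scores only through $H$.

*Lemma 1:* Let $D=S\triangle T$, and let $J$ be diagonal with entries $-1$ on $S\setminus T$ and $+1$ on $T\setminus S$. If $H_{\cdot D}$ denotes the columns of $H$ in $D$, then

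$$
\xi=s(T)+H_{\cdot D}\,J\,s(T)_D.\tag{5}
$$

*Proof:* Put $G=A^TW^{-1}A$ and $z=A^TW_T^{-1}y$. Since $W_T=W+A_DJA_D^T$, we have $A^TW^{-1}y=z+G_{\cdot D}Jz_D$. Multiply by $\Omega$ and use $\Omega G=(1-u)I+uH\Omega^{-1}$. This gives

$$
\xi=\big[\Omega z+(1-u)Jz_D\big]+H_{\cdot D}\,J\,(u\Omega^{-1}z)_D,
$$

where $Jz_D$ is extended by zeros in the bracket. The bracket equals $uz$ on $S\setminus T$, $z$ on $T\setminus S$, and $\Omega z$ outside $D$. It is therefore $s(T)$. Likewise, $(u\Omega^{-1}z)_D=s(T)_D$. ■

### B. The Scores of the True Support

In this subsection, we condition on $S$ and assume $L^{-3/4}\le u\le1/2$. No upper bound on $m$ is needed. Put $\epsilon_0=\sqrt{\log L/(uK)}$, which tends to zero.

*Lemma 2:* With probability $1-O(1/L)$,

$$
\|W^{-1}\|\le\frac{C}{Ku^2},\qquad \operatorname{tr}W^{-1}=\frac{1-u+O(\epsilon_0)}u,\qquad \operatorname{tr}\Sigma=uK(1+O(\epsilon_0)).\tag{6}
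$$

*Proof:* Let $a_1,\dots,a_K$ be the columns of $A_S$, and put $W_l=W-a_la_l^T$. By (2), either $\nu\ge u^2/2$ or $\delta\ge u/2$.

In the first case, $W_l\succeq\lambda I\succeq(Ku^2/2)I$. In the second case, $K-m\ge uK/2\ge cL^{1/4}$ and $\sqrt{K-1}-\sqrt{m-1}\ge u\sqrt K/4$. We then apply Theorem 2, with a small constant $\epsilon$, to $A_S^T$ without its $l$th row. In both cases, with probability $1-O(1/L)$,

$$
\|W^{-1}\|\le\|W_l^{-1}\|\le C/(Ku^2)\quad\text{for all }l.
$$

Put $\beta=\operatorname{tr}W^{-1}$ and $Y_l=a_l^TW_l^{-1}a_l$. The Sherman–Morrison formula gives

$$
0\le\operatorname{tr}W_l^{-1}-\beta\le\|W_l^{-1}\|,\qquad \Sigma_{ll}=\frac1{1+Y_l}.
$$

Since $a_l$ is independent of $W_l$, Theorem 1 with $r=3\log L$ shows that, with probability $1-O(1/L)$,

$$
|Y_l-\beta|\le\Delta:=C\epsilon_0(\beta+1/u)\quad\text{for all }l.
$$

Also, $\operatorname{tr}\Sigma=K-m+\lambda\beta$. With $\beta_*=(1-u)/u$, this identity and (2) read

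$$
\delta+\nu\beta=\frac1K\sum_l\frac1{1+Y_l},\qquad \delta+\nu\beta_*=\frac1{1+\beta_*}.
$$

If $\beta\le\beta_*$, it follows that some $Y_l\ge\beta_*$. If $\beta\ge\beta_*$, it follows that some $Y_l\le\beta_*$. In either case, $|\beta-\beta_*|\le\Delta$. As $\epsilon_0\to0$, this implies $\Delta\le C\epsilon_0/u$. Hence $1+Y_l=(1+O(\epsilon_0))/u$ for all $l$, and (6) follows. ■

*Lemma 3:* Let $1\le k\le L/4$, and suppose that $\ell=k\log(eL/k)$ is at most $c\,uK$ for a sufficiently small $c$. With probability $1-O(1/L)$, every set $D$ of at most $4k$ blocks satisfies

$$
\|H_{DD}\|\le C\sqrt{\ell/(uK)},\qquad \|n_D\|\le C\sqrt{u\ell}.
$$

*Proof:* The event (6) depends only on $W$, so we condition on a matrix $W$ that satisfies it. The conditional law of $A_S$ is invariant under right multiplication by orthogonal matrices.

Fix unit vectors $a\in\mathbb R^K$ and $b\in\mathbb R^{N-K}$. Let $\log L\le r\le c\,uK$ and $\epsilon=\sqrt{r/(uK)}$. The following five estimates hold except with probability $Ce^{-r}$.

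1. By invariance, $a^T\Sigma a$ has the law of $g^T\Sigma g/\|g\|^2$ for an independent standard Gaussian $g$. Theorem 1 and $\|\Sigma\|\le1$ give $a^T\Sigma a=u(1+O(\epsilon))$.
2. The vector $g=A_{S^c}b$ is standard Gaussian and independent of $A_S$. Theorem 1 gives $g^TW^{-1}g=(1-u+O(\epsilon))/u$.
3. Given $W$ and this $g$, the vector $A_S^TW^{-1}g$ is rotationally invariant. Its squared norm is at most $g^TW^{-1}g\le C/u$. Hence $|a^TA_S^TW^{-1}g|\le C\epsilon$.
4. Given $A_S$, we have $a^Tn_S\sim\mathcal N(0,a^T\Sigma a)$. By item 1, $|a^Tn_S|\le C\sqrt{ur}$.
5. Put $v=W^{-1}y$. Given $A_S$ and $y$, we have $n_{S^c}=uA_{S^c}^Tv\sim\mathcal N(0,u^2\|v\|^2I)$. Since $y\sim\mathcal N(0,W)$, the variable $\|v\|^2$ has the law of the quadratic form in item 2. Hence $|b^Tn_{S^c}|\le C\sqrt{ur}$.

By (4), each fixed unit vector $z\in\mathbb R^N$ therefore satisfies $|z^THz|\le C\epsilon$ and $|z^Tn|\le C\sqrt{ur}$, except with probability $Ce^{-r}$.

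Take a $1/4$-net of the unit sphere on each set of $4k$ blocks. These nets have at most $\binom L{4k}9^{4kd}\le e^{C_1\ell}$ points in total. Choose $r=(C_1+1)\ell$ and apply a union bound, noting that $\ell\ge\log L$. ■

*Lemma 4:* Suppose in addition that $uP^{2/d}\log L\to t<\infty$. Then, for every $a>0$,

$$
\mathbb P\Big(\min_{i\in S}\|\xi_i\|^2>2a\,u\log L\Big)\to\Pi(at),\qquad \max_{i\notin S}\|\xi_i\|^2=(2+o_P(1))\,u\log L.
$$

*Proof:* For orthogonal $O$, replacing $(A_S,\bar x_S)$ by $(A_SO,O^T\bar x_S)$ preserves the model and maps $\xi_S$ to $O^T\xi_S$. Thus $\xi_S$ is rotationally invariant. Since $u\to0$, (6) gives $\|n_S\|^2=o_P(K)$, and so $\|\xi_S\|^2=(1+o_P(1))K$.

We may therefore write $\xi_S$ as a standard Gaussian vector times a scalar $1+o_P(1)$. As $z\to0$, we have $\mathbb P(\chi_d^2\le2z)\sim z^{d/2}/\Gamma(1+d/2)$. The first claim follows from this estimate and the continuity of $\Pi$.

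By items 2 and 5 above, $\xi_{S^c}$ is a standard Gaussian vector times $(1+o_P(1))\sqrt u$. The maximum of $L-P$ independent $\chi^2_d$ variables is $(2+o_P(1))\log L$. ■

### C. A Bound for All Decoders

*Theorem 4:* Let $d\ge3$ and $p\in(0,1)$, and let $M\ge1$ and $\nu\ge0$ be arbitrary sequences. Every decoder, with or without a priori information as in Definition 2, succeeds with probability at most $\Pi(t_L)+o(1)$.

*Proof:* Outline: We show that a decoder fails when deleting some true block greatly increases the likelihood. We then compute the probability of this event.

By passing to subsequences, assume $t_L\to t\in[0,\infty]$. The case $t=0$ is trivial. If $t=\infty$, fix $t'>0$ and give the decoder extra measurements until $u\le t'P^{-2/d}/\log L$ for the first time. Since $d\ge3$, (2) shows that the new value of $t_L$ tends to $t'$, which can be taken arbitrarily large.

We may thus assume $0<t<\infty$. Then $u=u(M)=L^{-2/d+o(1)}$, and the lemmas apply with $m=M$. We may also assume that the decoder $\hat S$ is deterministic.

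*Change of measure:* Let $f_T$ be the density of $\mathcal N(0,A_TA_T^T+\lambda I)$. It exists almost surely for $|T|\ge P-1$, since either $\lambda>0$ or $K-M=uK\ge d$. For $i\in S$, put $\Lambda_i=f_S(y)/f_{S\setminus i}(y)$.

Apply the rule of Definition 2 to an arbitrary set $T$ in place of $S$. For $i\in T$,

$$
\mathbb P(\mathcal Q\mid T)\le C_q\,\mathbb P(\mathcal Q\mid T\setminus i),\qquad C_q=\max\Big\{\frac{q_1}{q_0},\frac{1-q_1}{1-q_0}\Big\}.
$$

For fixed $A$ and any $\theta>0$, we obtain

$$
\begin{aligned}
\mathbb P\big(\hat S=S,\ \min_{i\in S}\Lambda_i\le\theta\big)
&\le\frac{C_q\theta}{\binom LP}\sum_{|T'|=P-1}\ \sum_{\mathcal Q}\mathbb P(\mathcal Q\mid T')\int f_{T'}(y)\sum_{i\notin T'}\mathbf 1\{\hat S=T'\cup i\}\,dy\\
&\le\frac{C_q\,\theta P}{L-P+1}.
\end{aligned}\tag{7}
$$

The last step holds because the innermost sum is at most one.

*The smallest likelihood ratio:* Let $\Sigma_{ii}$ now denote the $d\times d$ diagonal block of $\Sigma$. The determinant lemma and the Woodbury formula give

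$$
2\log\Lambda_i=\log\det\Sigma_{ii}+\xi_i^T\Sigma_{ii}^{-1}\xi_i.
$$

Lemma 3 with $k=1$ shows that $\Sigma_{ii}=u(I+o(1))$ uniformly in $i$, with probability tending to one. On that event,

$$
2\log\Lambda_i=(1+o(1))\|\xi_i\|^2/u-(2+o(1))\log L.
$$

Fix $\epsilon\in(0,1)$. If some $i\in S$ has $\|\xi_i\|^2\le2(1-\epsilon)u\log L$, then $\Lambda_i\le L^{-\epsilon/2}$ for large $L$. By (7) with $\theta=L^{-\epsilon/2}$ and Lemma 4, the success probability is at most $\Pi((1-\epsilon)t)+o(1)$. Let $\epsilon\to0$. ■

### D. Convergence From a Rough Estimate of the Support

*Theorem 5:* For every $d\ge3$ and $p\in(0,1)$, there are constants $h,\epsilon_*>0$ with the following property. Let $T^{(0)}$ be a set of $P$ blocks, which may depend on the data in any way. Suppose that

$$
\|\bar x_{S\setminus T^{(0)}}\|^2\le\epsilon_*P\tag{8}
$$

with probability tending to one. Then Algorithm 1 with parameter $h$ succeeds with probability at least $\Pi(t_L)-o(1)$.

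*Proof:* Outline: We establish bounds that hold for all sets $T$ at once. They show that one iteration per value of $m_j$ keeps the estimate close to $S$. At the last value, the iteration becomes a contraction.

We may assume $t_L\to t<\infty$, so that $u(M)\to0$. By (2), $u_j$ exceeds $\max\{h_j,u(M)\}$ by at most $1/K$. For large $L$, therefore,

$$
u_0\ge h,\qquad L^{-3/4}\le u_j\le2h,\qquad u_{j+1}\ge u_j/3.\tag{9}
$$

*Uniform bounds:* For $u=u_j$, define

$$
k=\lceil Pu^{5/4}\rceil,\qquad \rho(u)=\tfrac12\sqrt P\,u^{25/24},\qquad \kappa(u)=Cu^{1/12}\sqrt{\log(1/u)}.
$$

Then $k\ge cL^{1/16}$ and $k\log(eL/k)\le CPu^{5/4}\log(1/u)$. For small $h$, Lemma 3 applies. With a suitable constant in $\kappa$, it gives

$$
\|H_{DD}\|\le\kappa,\qquad \|n_D\|\le\kappa\rho\qquad\text{whenever }|D|\le4k.\tag{10}
$$

Fix $h$ so small that, in addition, $\kappa(u)\le1/48$ for all $u\le2h$.

The Chernoff bound gives $\mathbb P(\chi^2_{kd}\le a\,kd)\le(ea)^{kd/2}$ for $a\le1$. Take $a=e^{-1}(k/(2eP))^{2/d}$, and sum over the at most $(eP/k)^k$ subsets of $S$ of size $k$. For $d\ge3$, we have $a\,kd\ge\frac14k(k/P)^{2/3}\ge\rho^2$. Thus, except with probability $2^{-k}$,

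$$
\|\bar x_E\|\ge\rho\qquad\text{for all }E\subseteq S\text{ with }|E|\ge k.\tag{11}
$$

There are $O(\log L)$ iterations, so (10) and (11) hold for all of them with probability tending to one. We work on this event.

*One iteration:* Call $T$ *good at level $u$* if $\|\bar x_{S\setminus T}\|\le\rho(u)/2$. For a good set, (11) shows that $D=S\triangle T$ has fewer than $2k$ blocks. By (10), $\|\xi_D\|\le\rho/2+\kappa\rho\le\rho$.

By (5) and (10), $\|s(T)_D\|\le\|\xi_D\|/(1-\kappa)$. Using (5) again,

$$
\|(s(T)-\xi)_B\|\le2\kappa\|\xi_D\|\qquad\text{whenever }|B|\le2k.
$$

Let $T'$ be the next set. Take any $E\subseteq S\setminus T'$ and $F\subseteq T'\setminus S$ with $|E|=|F|\le k$. Step (c) implies $\|s(T)_E\|\le\|s(T)_F\|$, and hence

$$
\|\xi_E\|\le\|\xi_F\|+4\kappa\|\xi_D\|.\tag{12}
$$

Since $\xi_F=n_F$, we obtain $\|\bar x_E\|\le6\kappa\rho\le\rho/8$. By (11), no such $E$ has $k$ elements. The sets $S\setminus T'$ and $T'\setminus S$ have equal sizes, so both have fewer than $k$ elements. We may therefore take $E=S\setminus T'$, which gives

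$$
\|\bar x_{S\setminus T'}\|\le\rho(u)/8.
$$

By (9), $\rho(u_{j+1})\ge\rho(u_j)/4$. Thus $T'$ is good at the next level. With $\epsilon_*=h^{25/12}/16$, condition (8) makes $T^{(0)}$ good at level $u_0$. By induction, every $T^{(j)}$ is good at level $u_j$.

*The last level:* At least $\log_2L$ final iterations have $h_j=L^{-3/4}$, and so share one value $u$. Since $L^{-3/4}P^{2/d}\log L\to0$, this value satisfies $uP^{2/d}\log L\to t$.

Fix $\epsilon>0$. By Lemma 4, with probability at least $\Pi((1+\epsilon)^3t)-o(1)$,

$$
\min_{i\in S}\|\xi_i\|\ge(1+\epsilon)\max_{i\notin S}\|\xi_i\|,\qquad \min_{i\in S}\|\xi_i\|>L^{-3/8}.\tag{13}
$$

On this event, apply (12) with $E=S\setminus T'$ and $F=T'\setminus S$. By (13), $\|\xi_F\|\le\|\xi_E\|/(1+\epsilon)$ and $\|\xi_D\|\le\sqrt2\,\|\xi_{S\setminus T}\|$. Therefore,

$$
\|\xi_{S\setminus T'}\|\le\frac{4\sqrt2\,(1+\epsilon)\,\kappa(u)}{\epsilon}\,\|\xi_{S\setminus T}\|\le\tfrac12\|\xi_{S\setminus T}\|
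$$

for large $L$, because $\kappa(u)\to0$.

This norm starts at most at $\rho\le\sqrt L$, so it ends at most at $L^{-1/2}$. By (13), the final set misses no block of $S$. Let $\epsilon\to0$. ■

### E. The Limit Law

*Theorem 6:* Let $d\ge3$, $1\le M\le N$ and $\nu\ge0$. Assume one of the following:

- (i) The pair $(p,d)$ is admissible.
- (ii) A priori information is available, with $q_0$ and $1-q_1$ below a positive constant that depends on $(p,d)$.

Then the optimal probability of exact support recovery is

$$
\exp\left(-\frac{P\,\big(u(M)\log L\big)^{d/2}}{\Gamma(1+d/2)}\right)+o(1),
$$

and it is attained with $O(N^3\log L)$ arithmetic operations.

*Proof:* By Theorems 4 and 5, it suffices to construct a set satisfying (8) when $u(M)\to0$.

Assume (i). By (2), $\delta\le u$ and $\nu(1-u)=u(u-\delta)$. Since $M\le N$, we obtain $\nu\to0$ and $\min\{M,K\}/N\to p$. Thus Theorem 3 applies with $m=\min\{M,K\}$.

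By admissibility and the continuity of $\mathrm{mse}$, the sequence $\tau_j$ decreases to zero. For some fixed $j$, therefore, $\|x^j-\bar x\|^2\le\epsilon_*P/2$ with probability tending to one. Let $T=T^{(0)}$ consist of the $P$ largest blocks of $x^j$. Then

$$
\|\bar x_{S\setminus T}\|\le\|(x^j-\bar x)_{S\setminus T}\|+\|x^j_{T\setminus S}\|\le\sqrt2\,\|x^j-\bar x\|,
$$

which gives (8).

Assume (ii). Form $T$ by adding or deleting elements of $\mathcal Q$ until it has size $P$. Then

$$
|S\setminus T|\le|S\triangle\mathcal Q|\le(1-q_1+q_0)L+o_P(L).
$$

By the Cauchy–Schwarz inequality, $\|\bar x_{S\setminus T}\|^4\le|S\setminus T|\sum_{i\in S}\|\bar x_i\|^4$. The last sum is at most $CP$ with probability tending to one, and (8) follows. ■

We discuss three special cases under the assumptions of Theorem 6.

*1) Noiseless measurements:* For $M\le K$, we have $u(M)=1-M/K$, and solving $\Pi(t_L)=\pi$ gives (1). The support is recovered with probability tending to one if and only if $K-M=o(K^{1-2/d}/\log K)$. At $M=K$, solving $A_Sz=y$ then recovers the signal itself.

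*2) Noisy measurements:* For $M=(1+a)K\le N$ with fixed $a>0$, we have $u\sim\nu/a$ as $\nu\to0$. The success probability tends to $\Pi(t)$ when

$$
\mathrm{SNR}\sim\frac{P^{2/d}\log L}{at}.
$$

For $M=K$, we have $u\sim\sqrt\nu$, and the corresponding value is

$$
\mathrm{SNR}\sim\Big(\frac{P^{2/d}\log L}{t}\Big)^2.
$$

Up to a constant factor, operating at the Wu–Verdú limit thus squares the required SNR.

*3) A priori information:* In the experiments of [1], imperfect a priori information reduces the number of measurements. For admissible pairs, Theorems 4 and 6 show that information with fixed $q_0,q_1\in(0,1)$ changes neither the exponent nor the constant in (1). For other pairs with $d\ge3$, sufficiently reliable information makes the same law attainable.

## V. The Range of Block Lengths

### A. Admissible Pairs

*Proposition 1:* The pair $(p,d)$ is admissible in each of the following cases:

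- (a) $d\ge8+17\max\{0,\log((1-p)/p)\}$.
- (b) $d\ge16$ and $p\ge1/6$.
- (c) $d\ge3$ and $p$ is sufficiently close to one, depending on $d$.

*Proof:* Let $\phi_v$ be the density of $\mathcal N(0,vI_d)$. Put $f_0=(1-p)\phi_{\tau^2}$ and $f_1=p\,\phi_{1+\tau^2}$. Conditioning on whether $X=0$ gives

$$
\mathrm{mse}(\tau)=\frac{p\tau^2}{1+\tau^2}+\frac{V}{(1+\tau^2)^2},\qquad V=\frac1d\int\|z\|^2\frac{f_0f_1}{f_0+f_1}\,dz.
$$

Admissibility is thus equivalent to $V<p\tau^4(1+\tau^2)$ for all $\tau\in(0,1]$.

Put $\zeta=(1+2\tau^2)^{-2}\in[1/9,1)$. We use $f_0f_1/(f_0+f_1)\le\frac12\sqrt{f_0f_1}$ and the identity

$$
\sqrt{\phi_{\tau^2}\phi_{1+\tau^2}}=(1-\zeta)^{d/4}\phi_v,\qquad v=\frac{2\tau^2(1+\tau^2)}{1+2\tau^2}.
$$

These give

$$
\frac{V}{p\tau^4(1+\tau^2)}\le\sqrt{\frac{1-p}p}\;\frac{(1-\zeta)^{d/4}}{\tau^2(1+2\tau^2)}<\sqrt{\frac{1-p}p}\;4\zeta(1-\zeta)^{d/4-1}.
$$

For $d\ge8$, we have $4\zeta(1-\zeta)^{d/4-1}\le(8/9)^{d/4-2}$. Since $2/\log(9/8)<17$, this proves (a). For $d\ge16$, the same factor is at most $27/64<1/\sqrt5$, which proves (b).

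For (c), use $f_0f_1/(f_0+f_1)\le f_0^{1/3}f_1^{2/3}$ and $f_1\le1$. Then $V\le C_d(1-p)^{1/3}\tau^{2+2d/3}$, where $C_d$ depends only on $d$. For $d\ge3$ and $p$ close to one, this is less than $p\tau^4$. ■

### B. Pairs for Which K Measurements Do Not Suffice

The next result shows that the assumption $d\ge3$ cannot be dropped. It also shows that the order $\log(1/p)$ in Proposition 1(a) is necessary as $p\to0$. Part (b) is a block version of the entropy argument in [11]. Let $\mathsf H$ denote the binary entropy in nats.

*Proposition 2:* Let $M\le K$, with no a priori information. The success probability of every decoder tends to zero if (a) $d\le2$, or (b) $d<2\mathsf H(p)/p$.

*Proof:* A decoder can discard measurements and add noise, so we may take $M=K$ and $\nu=0$. Suppose that a hypothesis is uniform among $R$ possibilities and that $f_*$ is the density of $y$ under the true one. Let $f$ be any density that does not depend on the hypothesis. The change of measure used in (7) gives

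$$
\mathbb P(\text{success})\le\mathbb P\big(f_*(y)>\theta f(y)\big)+\theta/R.\tag{14}
$$

(a) Fix $a>0$, and put $q=a/P$ and $\sigma=q^{1/d}$. Since $\phi_1\ge q\,\phi_{\sigma^2}$, each non-zero block can be generated from a mixture in which it has law $\mathcal N(0,\sigma^2I_d)$ with probability $q$. Call such a block *weak*. By a union bound,

$$
\mathbb P(\text{success})\le e^{-a}+a\,\mathbb P(\text{success}\mid i\text{ is weak}),
$$

where $i$ is a uniformly chosen element of $S$. It suffices to show that the conditional probability tends to zero.

Reveal $S'=S\setminus i$. Then $i$ is uniform among $L-P+1$ indices, and $y=B_ig$, where $B_i=[A_{S'},\sigma A_i]$ and $g$ is standard Gaussian. Let $A_0$ be an independent Gaussian $K\times d$ matrix. Put $B_0=[A_{S'},\sigma A_0]$, and let $f$ be the density of $\mathcal N(0,B_0B_0^T)$. We have

$$
B_0^{-1}B_i=\begin{pmatrix}I&\sigma U\\0&Y\end{pmatrix},\qquad\text{where}\quad\begin{pmatrix}U\\Y\end{pmatrix}=[A_{S'},A_0]^{-1}A_i.
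$$

Each column of the last matrix has squared norm distributed as a ratio $\chi_K^2/\chi_1^2$. For $d\le2$, we have $\sigma^2=O(1/K)$, so $\|\sigma U\|=O_P(1)$.

Projecting orthogonally to the columns of $A_{S'}$ shows that $Y=G_0^{-1}G_1$ for independent standard Gaussian $d\times d$ matrices $G_0,G_1$. Since $g$ is independent of $U$ and $Y$,

$$
2\log\frac{f_*(y)}{f(y)}=\|B_0^{-1}B_ig\|^2-\|g\|^2-2\log|\det Y|=O_P(1).
$$

Apply (14) with $\theta=\sqrt L$, and then let $a\to\infty$.

(b) Let $f$ be the density of $\mathcal N(0,KI)$. The determinant of $A_SA_S^T$ is distributed as a product of independent variables $\chi_1^2,\dots,\chi_K^2$. Its logarithm is therefore $K\log K-K+o_P(K)$, and

$$
2\log\frac{f_*(y)}{f(y)}=K\log K-\log\det(A_SA_S^T)-\|\bar x\|^2+\frac{\|y\|^2}K=K+o_P(K).
$$

On the other hand, $\log\binom LP=(\mathsf H(p)/(pd)+o(1))K$. Apply (14) with $\theta=e^{aK}$, where $1/2<a<\mathsf H(p)/(pd)$. ■

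## VI. Conclusion

For Gaussian matrices and Gaussian blocks of fixed length $d\ge3$ at an admissible sparsity ratio, we determined the optimal asymptotic probability of exact support recovery and attained it in polynomial time. Without noise, the required number of measurements lies below the Wu–Verdú limit by an explicit multiple of $K^{1-2/d}/\log K$. The corresponding bound on all decoders holds at every fixed sparsity ratio, and it limits how far the algorithms of [1] can be improved.

We have not shown that the $\ell_2/\ell_1$ algorithms of [1] themselves attain this bound. Without a priori information, we also leave open the pairs $(p,d)$ that are neither admissible nor excluded by Proposition 2. Finally, the law is asymptotic in $L$ for fixed $d$, and should not be read as a numerical prediction when $d$ is comparable to or larger than $\log L$.
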